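# Group Control for Procedural Rules: A Trichotomy for All Domains Defined by Forbidden Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of Group Control by Adding Individuals (GCAI), for both the consensus-start-respecting rule and the liberal-start-respecting rule, on every domain defined by forbidding submatrices up to row and column permutations. The forbidden family may be finite or infinite. For each rule, two explicit sequences of matrices divide these domains into three types. On a fixed domain of the first type, GCAI is polynomial-time solvable. On one of the second type, it is NP-hard and APX-hard, but it has a polynomial-time 2-approximation and can be solved in $O^*(2^k)$ time, where $k$ is the number of added individuals. On one of the third type, it is W[2]-hard with respect to $k$ and has no constant-factor approximation unless P = NP. All three types occur for both rules, and the known classification for consecutive domains is a special case. Our polynomial-time algorithm applies more generally to Directed Steiner Tree with nonnegative vertex weights, provided that the adjacency matrix avoids two explicit matrices of any fixed size.

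## 1. Introduction

In group identification, every individual of a society states whom she considers qualified, and a social aggregation rule turns these opinions into a set of socially qualified individuals [1]. The two procedural rules begin with an initial set and repeatedly admit everyone who is qualified by a current member [2]. The consensus-start-respecting rule begins with the individuals qualified by all. The liberal-start-respecting rule begins with those who qualify themselves.

Yang and Dimitrov [3] introduced Group Control by Adding Individuals (GCAI), which asks whether some distinguished individuals can all be made socially qualified by bringing in at most $k$ further individuals. They proved it NP-hard for both rules. In [4], they turned to restricted domains of profiles. If the disqualifications of each individual are consecutive in a common order, both problems become easy. If the qualifications are consecutive, the problem becomes easy for the consensus start but stays W[2]-hard for the liberal start. These results raise a general question: *which restrictions on opinions make control easy?*

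We answer this question for all domains defined by forbidden submatrices, where rows and columns may be permuted independently. This is a standard way of describing dichotomous domains, and it covers both consecutive domains. For each rule we give two sequences of matrices that determine the complexity of GCAI on every such domain (Theorem 1).

- If the domain misses a member of each sequence, GCAI is polynomial-time solvable (Theorem 3).
- If it misses a member of the first sequence but includes the whole second sequence, GCAI is NP-hard and APX-hard (Theorem 5). However, it is fixed-parameter tractable in $k$ and 2-approximable (Theorem 2).
- If it includes the whole first sequence, GCAI is W[2]-hard in $k$ and has no constant-factor approximation unless P = NP (Theorem 4).

The second type does not occur among the consecutive domains, but it has natural members. For instance, suppose that individuals are ranked on a common scale, and everyone qualifies those above her own threshold and at most one other individual.

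The main work lies in the algorithms. They are given no order or decomposition, only the absence of one or two matrices. The degree of the polynomial in their running times depends on the domain. For the first type, we show that this dependence is unavoidable for a uniform algorithm unless FPT = W[1] (Corollary 2).

## 2. Related Works

The closest work is [4]. We use its reductions from GCAI to a Steiner problem and its algorithm for few distinguished individuals. Its polynomial-time results rest on replacing the distinguished individuals by at most two individuals. Our tractable domains also include instances with arbitrarily many distinguished individuals who have to be reached separately. Other attacks on group identification are studied in [5, 6, 7], and consent rules on restricted domains in [8].

Elkind and Lackner [9] proposed a range of dichotomous domains, and Terzopoulou, Karpov, and Obraztsova [10] characterized several such domains by forbidden subprofiles. For the consecutive ones property, this goes back to Tucker [11]. Control dichotomies such as that of Hemaspaandra, Hemaspaandra, and Schnoor [12] range over rules, whereas ours ranges over domains.

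For Steiner problems, Bodlaender et al. [13] obtained a dichotomy for vertex-weighted undirected graphs with one forbidden induced subgraph. Feldmann and Marx [14] classified directed problems by their demand patterns, and Jones et al. [15] studied sparse digraphs. Covering problems with particular forbidden patterns are treated in [16, 17]. We are not aware of an earlier classification of GCAI or Directed Steiner Tree over all families of forbidden submatrices.

Several of our tools have known origins. Lemma 2 combines linear programming duality with sampling, as in proofs of $(p,q)$-theorems [18, 19]. The last step of Lemma 3 is in the spirit of the enumeration of maximal independent sets in graphs without large induced matchings [20]. Lemma 6 uses cost shares in the spirit of Bird [21], together with the known supermodularity of optimal branching costs (cf. [22]). Covering problems with colored objects on a line, similar to the one behind Theorem 5, appear in [23].

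## 3. Preliminaries

We write $[i]=\{1,\dots,i\}$, and $w(X)=\sum_{v\in X}w(v)$ for a function $w$ and a set $X$.

### 3.1. Social Aggregation Rules

A *profile* over a set $N$ of individuals is a mapping $\varphi:N\times N\to\{0,1\}$, where $\varphi(a,a')=1$ means that $a$ qualifies $a'$. We view $\varphi$ as a matrix with entry $\varphi(a,a')$ in row $a$ and column $a'$. It is the adjacency matrix of a digraph $G_\varphi$, which may have loops. For $T\subseteq N$, the two rules are defined as follows.

- **Consensus-start-respecting rule.** $f^{\mathrm{CSR}}(\varphi,T)$ consists of the individuals reachable in $G_\varphi[T]$ from a member of $T$ who is qualified by all of $T$.
- **Liberal-start-respecting rule.** $f^{\mathrm{LSR}}(\varphi,T)$ consists of the individuals reachable in $G_\varphi[T]$ from a member of $T$ who qualifies herself.

If $a\in T$ is qualified by all of $T$, then $a$ qualifies every other such individual. Hence $f^{\mathrm{CSR}}(\varphi,T)$ is exactly the set reachable from $a$ in $G_\varphi[T]$ [4, Lemma 1].

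### 3.2. Configuration Domains

A $(0,1)$-matrix $M$ *contains* $M'$ if $M'$ arises from $M$ by deleting rows, deleting columns, permuting rows, and permuting columns. Otherwise, $M$ *avoids* $M'$. We apply these terms to a digraph through its adjacency matrix.

A *configuration domain* is a class $\mathcal D$ of $(0,1)$-matrices that includes every matrix contained in one of its members. Equivalently, $\mathcal D$ consists of the matrices avoiding all members of some family. Restrictions that tie the row of an individual to her column, such as symmetry or transitivity, are not of this form.

Let $I_m$ be the $m\times m$ identity matrix. Let $H_m$ be the $m\times m$ matrix whose entry $(i,j)$ is 1 exactly when $j\le i$. Define

$$
A_m=\begin{pmatrix} I_m&I_m&0\\ 0&0&I_m\\ 0&0&I_m\end{pmatrix},
\qquad
B_m=\begin{pmatrix} I_m&H_m&0\\ 0&0&I_m\\ 0&0&I_m\end{pmatrix}.
$$

For $f=f^{\mathrm{LSR}}$, let $A^f_m=A_m$ and $B^f_m=B_m$. For $f=f^{\mathrm{CSR}}$, let $A^f_m$ and $B^f_m$ be $A_m$ and $B_m$ with an all-ones column appended.

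Every index $i\in[m]$ corresponds to three rows and three columns. Deleting them gives the previous matrix of the same sequence. So a domain that misses one member of a sequence misses all later members.

### 3.3. Group Control

> **Group Control by Adding Individuals (GCAI) for $f$**
>
> **Input:** A set $N$, a profile $\varphi$ over $N$, nonempty sets $S\subseteq T\subseteq N$, and an integer $k$.
>
> **Question:** Does some $U\subseteq N\setminus T$ with $|U|\le k$ satisfy $S\subseteq f(\varphi,T\cup U)$?

In GCAI *on* $\mathcal D$, the profile is promised to belong to $\mathcal D$. Statements about approximation concern the problem of minimizing $|U|$. The notation $O^*(\cdot)$ hides polynomial factors. For parameterized complexity, see [24].

### 3.4. Useful Graph Problems and Tools

Let $G$ be a digraph with vertex set $V$. For $Y\subseteq V$, let $N^+(Y)$ be the set of heads of arcs with tail in $Y$. This set may intersect $Y$. The set $N^-(Y)$ is defined symmetrically. A *branching with root set $X$* is an acyclic digraph in which the vertices of $X$ have indegree zero and all others have indegree one. It is an *arborescence* if $|X|=1$.

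Given a root $r$, a set $W\ni r$ is *rooted* if all its vertices are reachable from $r$ in $G[W]$.

> **Directed Vertex Weighted Steiner Tree (DVWST)**
>
> **Input:** A digraph $G$ (loops allowed), a root $r$ with no entering arc, a set $S\subseteq V$ of terminals, and nonnegative integer weights $w$ on $V$.
>
> **Task:** Find a *solution*, that is, a rooted set containing $S$, of minimum weight.

We delete all vertices unreachable from $r$, reporting infeasibility if a terminal is deleted. Thus we may assume that $V$ is a solution. We use the following known facts.

- **(F1)** DVWST with $\ell$ terminals is solvable in $O^*(3^\ell)$ time [25]. If all weights are 0 or 1, it is solvable in $O^*(2^\ell)$ time ([26] and [4, Theorem 1]).
- **(F2)** A spanning branching of minimum total arc length with a given root set can be found in polynomial time [27].
- **(F3)** A directed multigraph has two arc-disjoint spanning branchings with nonempty root sets $X_1$ and $X_2$ if and only if every nonempty vertex set $C$ is entered by at least $|\{i\in[2]:C\cap X_i=\emptyset\}|$ arcs [28].
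- **(F4)** Consider a finite set system of VC-dimension at most $d\ge1$. It has at most $(eq/d)^d$ traces on any $q\ge d$ points. Moreover, for every probability distribution on the points and every $\delta\in(0,1)$, there is a nonempty sequence of $O(d\delta^{-2}\log(2d/\delta))$ points in which the relative frequency of each set differs from its probability by at most $\delta$ [29, 30].

## 4. Our Results

**Theorem 1.** *Let $f\in\{f^{\mathrm{CSR}},f^{\mathrm{LSR}}\}$, and let $\mathcal D$ be a fixed configuration domain.*

1. *If $\mathcal D$ misses some $A^f_m$ and some $B^f_m$, then GCAI for $f$ on $\mathcal D$ is polynomial-time solvable.*
2. *If $\mathcal D$ misses some $A^f_m$ and includes every $B^f_m$, then the problem is NP-hard and APX-hard. It can be solved in $O^*(2^k)$ time and has a polynomial-time 2-approximation.*
3. *If $\mathcal D$ includes every $A^f_m$, then the problem is NP-hard and is W[2]-hard with respect to $k$. It has no polynomial-time constant-factor approximation unless P = NP.*

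We call $\mathcal D$ a domain of *type* 1, 2, or 3 for $f$ accordingly. We first study digraphs avoiding $A_m$, then digraphs avoiding both $A_m$ and $B_m$, and finally the hard domains. The link to GCAI is that the reductions of [4] respect forbidden submatrices.

**Lemma 1.** *From an instance of GCAI for $f$, one can compute in polynomial time at most $|N|$ instances of DVWST whose smallest optimum is the minimum size of a feasible set $U$. All weights are 0 or 1, terminals have weight 0, and a solution of weight $\kappa$ yields a feasible $U$ with $|U|\le\kappa$. If $\varphi$ avoids $A^f_m$ (resp. $B^f_m$), then all the digraphs avoid $A_{m+1}$ (resp. $B_{m+1}$).*

*Proof.* The terminals are the members of $S$. Members of $N\setminus T$ get weight 1, and all other vertices get weight 0.

For $f^{\mathrm{LSR}}$, add to $G_\varphi$ a root $r$ with arcs to all individuals who qualify themselves. An occurrence of $A_{m+1}$ or $B_{m+1}$ cannot use the zero column of $r$. Discarding one index removes the row of $r$, if it is used, and leaves $A_m$ or $B_m$ in $\varphi$.

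For $f^{\mathrm{CSR}}$, consider each $a\in N$ who is qualified by all of $T\cup\{a\}$. Restrict $G_\varphi$ to the individuals qualifying $a$, delete the arcs entering $a$, and make $a$ the root. An occurrence of $A_m$ or $B_m$ cannot use the column of $a$. Together with the original column of $a$, it gives $A^f_m$ or $B^f_m$ in $\varphi$.

In both cases, a solution $W$ yields the feasible set $W\cap(N\setminus T)$. Conversely, let $U$ be feasible. For $f^{\mathrm{CSR}}$, choose $a\in T\cup U$ qualified by all of $T\cup U$, which exists because $S\neq\emptyset$. In both cases, the vertices reachable from the root through $T\cup U$ form a solution of weight at most $|U|$. ∎

### 4.1. Domains Avoiding the First Matrix

Throughout Sections 4.1 and 4.2, $m$ is fixed, and $(G,r,S,w)$ is an instance of DVWST on $n$ vertices such that $G$ avoids $A_m$.

The upper block of $A_m$ describes places where paths split, and the lower block describes places where paths meet. We show that a solution either hardly splits once a few of its vertices are known, or splits so often that a small sample determines the parents of the relevant vertices.

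A vertex *hits* a set if it has an arc to a member of the set. The proof of the next lemma is deferred to the Appendix.

**Lemma 2.** *For each $\delta\in(0,1)$ there is an integer $s(\delta)$, depending only on $m$ and $\delta$ and polynomially bounded in $m/\delta$, with the following property. For every nonempty $Y\subseteq V$ and every family $\mathcal X$ of subsets of $V$ of size one or two, at least one of the following holds.*

- *(a) At most $s(\delta)$ vertices of $Y$ together hit all members of $\mathcal X$.*
- *(b) There is a sequence $X_1,\dots,X_p$ in $\mathcal X$, with repetitions allowed and $1\le p\le s(\delta)$, such that every vertex of $Y$ hits $X_i$ for at most $\delta p$ indices $i$.*

Fix the constants

$$
h=4^m,\quad \varepsilon=\frac1{5h^2},\quad s_1=s(\varepsilon)+1,\quad s_2=s(\varepsilon/s_1),\quad \sigma=5(s_1+s_2).
$$

Note that $\sigma=2^{O(m)}$.

A *fork* is a triple $(g,x,y)$ such that $x\neq y$ and $g$ has arcs to both $x$ and $y$. A *sample* is a sequence $\Sigma=(g_i,x_i,y_i)_{i\in[p]}$ of forks with $1\le p\le s_1+s_2$. Let $F(\Sigma)=\{g_1,\dots,g_p\}$. Let $L(\Sigma)$ be the set of vertices of $G$ that hit $\{x_i,y_i\}$ for at most $\varepsilon p$ indices $i$.

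A *join family* consists of $m$ triples $(u_j,v_j,z_j)$ such that $u_j\neq v_j$, and each of $u_j,v_j$ has an arc to $z_l$ exactly when $l=j$. A sample $\Sigma$ is *good* if there is no join family with all $u_j,v_j$ in $L(\Sigma)$ and all $z_j$ outside $N^+(F(\Sigma))$.

A *filter* is either $V$ or a set of the form

$$
L(\Sigma)\setminus\bigcup_{(u,z)\in M'}\bigl(N^-(\{z\})\setminus\{u\}\bigr),
$$

where $\Sigma$ is a sample and $M'$ is a set of fewer than $m$ arcs. All filters can be listed in $n^{O(\sigma+m)}$ time.

**Lemma 3.** *Let $\Sigma$ be a good sample and let $\emptyset\ne Y\subseteq L(\Sigma)$. There is $Y'\subseteq Y$ with $|Y'|\le s_1$ such that the following holds. Let $M$ be any set of arcs whose tails are pairwise distinct vertices of $Y$ and whose heads lie outside $N^+(Y'\cup F(\Sigma))$. Then some filter $L\supseteq Y$ satisfies $N^-(\{z\})\cap L=\{u\}$ for all $(u,z)\in M$.*

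*Proof.* Apply Lemma 2 with $\delta=\varepsilon$ to $Y$ and the singletons $\{z\}$ such that $z\notin N^+(F(\Sigma))$ and $z$ has at least two inneighbors in $Y$.

Suppose that (b) holds. Fix two inneighbors in $Y$ for each term of the sequence, and draw $m$ terms independently and uniformly. For $j\ne l$, the probability that one of the inneighbors fixed for draw $j$ hits draw $l$ is at most $2\varepsilon$. Since $2m^2\varepsilon<1$, some outcome is a join family. This contradicts the goodness of $\Sigma$. So (a) holds, and we let $Y'$ be the set it provides.

Now let $M$ be as in the statement. For $(u,z)\in M$, the choice of $Y'$ implies that $u$ is the only inneighbor of $z$ in $Y$. Hence

$$C(u,z)=\bigl(N^-(\{z\})\cap L(\Sigma)\bigr)\setminus\{u\}$$

is disjoint from $Y$. Choose an inclusion-minimal $M'\subseteq M$ for which the sets $C(u,z)$ have the same union as for $M$.

Suppose that $M'$ has $m$ distinct arcs $(u_j,z_j)$. By minimality, each $C(u_j,z_j)$ has a vertex $v_j$ lying in none of the other $m-1$ sets. As $v_j\notin Y$, it differs from every $u_l$, so it has no arc to $z_l$ for $l\ne j$. The vertex $u_j$ has no such arc either, because $u_j\in Y\setminus\{u_l\}$. This is again a join family contradicting goodness. Therefore $|M'|<m$, and the filter defined by $\Sigma$ and $M'$ is as required. ∎

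We call a solution $W$ *rigid* if $F(\Sigma)\subseteq W\subseteq L(\Sigma)$ for some good sample $\Sigma$. We call it *thin* if there is a *witness* $Z_1\subseteq W$, with $r\in Z_1$ and $|Z_1|\le s_1$, such that every vertex of $W$ has at most one outneighbor in $W\setminus N^+(Z_1)$.

**Lemma 4.** *Every solution is rigid or thin.*

*Proof.* Apply Lemma 2 with $\delta=\varepsilon$ to a solution $W$ and the pairs $\{x,y\}$ coming from forks of $G[W]$. In case (a), adding $r$ to the hitting vertices gives a witness.

In case (b), we get a sample $\Sigma$ with $F(\Sigma)\subseteq W\subseteq L(\Sigma)$. Suppose that a join family $(u_j,v_j,z_j)_{j\in[m]}$ violates goodness. Draw $m$ forks $(g_j,x_j,y_j)$ from $\Sigma$ independently and uniformly. The probability that some $u_j$ or $v_j$ hits a drawn pair is at most $2m^2\varepsilon$. The probability that some $g_j$ hits $\{x_l,y_l\}$ with $l\ne j$ is at most $m^2\varepsilon$. Since $3m^2\varepsilon<1$, there is an outcome in which neither happens. Also, no $g_j$ has an arc to any $z_l$. The rows $g_j,u_j,v_j$ and the columns $x_j,y_j,z_j$ then form $A_m$, a contradiction. ∎

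Given a set $Z\ni r$ and a filter $L$, call a vertex *open* if it lies in $N^+(Z)\cup\{r\}$. If a vertex is not open and has exactly one inneighbor in $L$, this inneighbor is its *forced parent*.

**Lemma 5.** *In polynomial time, one can compute a solution whose weight is at most that of every rigid solution.*

*Proof.* Consider every $Z\ni r$ with $|Z|\le\sigma$ and every filter $L$. Let $\bar R$ be the smallest superset of $S$ closed under taking forced parents. By (F1), we find a rooted set $Y\supseteq Z$ minimizing $w(Y\setminus\bar R)$. We keep $Y\cup\bar R$ if it is rooted. The output is the lightest among $V$ and the sets kept.

Let $W$ be rigid with sample $\Sigma$. Apply Lemma 3 to $\Sigma$ and $W$, and put $Z=\{r\}\cup Y'\cup F(\Sigma)$. Then $Z\subseteq W$ and $|Z|\le\sigma$. Fix a spanning arborescence $\Gamma$ of $G[W]$ with root $r$. Let $R$ be the smallest superset of $S$ that contains the $\Gamma$-parent of each of its non-open vertices. Every $u\in R\setminus S$ has a non-open $\Gamma$-child in $R$. Choose one such child for each $u$, and let $M$ be the resulting set of arcs. Lemma 3 gives a filter $L\supseteq W$ under which the tail of each arc of $M$ is the forced parent of its head.

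For these $Z$ and $L$, we claim that $\bar R=R$. Since $W\subseteq L$, the forced parent of a vertex of $W$, if it exists, is its $\Gamma$-parent. This gives $\bar R\subseteq R$. Conversely, following arcs of $M$ from any vertex of $R$ leads to $S$, so $R\subseteq\bar R$.

Every vertex of $R$ is reachable within $R$ from an open vertex. Hence $Y\cup R$ is rooted. Since $W$ is a rooted superset of $Z$, we have $w(Y\cup R)\le w(W\setminus R)+w(R)=w(W)$. ∎

Thin solutions are handled through branchings. Given $Z$ and a subset $Z'\subseteq Z$, we say that a set $X$ *hangs from* $Z'$ if $X\cap Z'=\emptyset$ and $G$ has a branching with vertex set $X\cup Z'$ and root set $Z'$ in which every vertex outside $Z$ has at most one child. The following lemma, proved in the Appendix, assigns a cost share to each vertex.

**Lemma 6.** *Given $r\in Z_0\subseteq Z\subseteq V$, one can compute in polynomial time a nonnegative integer function $\pi$ on $V$, vanishing outside $(S\cup Z)\setminus Z_0$, such that:*

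- *(a) every rooted set $Y\supseteq Z_0$ can be extended in polynomial time to a solution of weight at most $w(Y)+\pi(V\setminus Y)$;*
- *(b) $\pi(X)\le w(X)$ whenever $X$ hangs from $Z_0$ or from $Z$.*

**Theorem 2.** *For fixed $m$, DVWST on digraphs avoiding $A_m$ has a polynomial-time 2-approximation. If all weights are 0 or 1 and terminals have weight 0, the existence of a solution of weight at most $k$ can be decided in $O^*(2^k)$ time.*

*Proof.* Both algorithms first run the algorithm of Lemma 5. By Lemma 4, it remains to handle the case in which an optimal solution $W$ is thin. We try all sets $Z\ni r$ of size at most $s_1$. Each trial produces only solutions, so it suffices to analyze a trial in which $Z$ is a witness for $W$.

Take a spanning arborescence of $G[W]$ and delete the arcs entering $Z$. For every other vertex of $W\cap N^+(Z)$, replace its entering arc by an arc from $Z$. This gives a branching $\Gamma$ with root set $Z$ in which vertices outside $Z$ have at most one child. So $W\setminus Z$ hangs from $Z$.

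For the approximation, apply Lemma 6 with $Z_0=Z$. Then $\pi(V)=\pi(W\setminus Z)\le w(W)$. By (F1), compute a lightest rooted set $Y\supseteq Z$, which has weight at most $w(W)$. Lemma 6(a) extends it to a solution of weight at most $2w(W)$.

For the exact algorithm, let $G_0$ be the subgraph induced by $Z$ and the vertices of weight 0. Compute an inclusion-minimal $S'\subseteq S$ such that all terminals are reachable from $Z\cup S'$ in $G_0$. Every rooted superset of $Z\cup S'$ extends to a solution at no cost.

We claim that $|S'|\le w(W)$. By minimality, $S'\cap Z=\emptyset$. For $v\in S'$, consider the $\Gamma$-path to $v$ from its nearest proper ancestor in $Z\cup S'$. It has an interior vertex of weight 1, since otherwise $v$ could be removed from $S'$. The interiors of these paths are disjoint, because vertices outside $Z$ have at most one child. This proves the claim.

We therefore discard the trial if $|S'|>k$. Otherwise, we apply (F1) to the at most $k+s_1$ terminals in $Z\cup S'$. ∎

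### 4.2. Domains Avoiding Both Matrices

The factor 2 above arises because the paths from $r$ to the witness may share vertices with the paths from the witness to the terminals. If $B_m$ is also avoided, we can confine this sharing to polynomially many known paths.

Given $Z$ and $L$, a *forced path* is a directed path whose first vertex is open and in which every later vertex has its predecessor as its forced parent. A forced path is determined by its last vertex. Hence there are at most $n$ forced paths, and two of them intersect in a common initial segment, possibly empty.

**Lemma 7.** *Suppose that $G$ avoids $A_m$ and $B_m$, and let $W$ be a thin solution. There are sets $W_0,Z\subseteq W$, with $r\in W_0\cap Z$ and $|Z|\le\sigma$, and a filter $L$ such that:*

- *(a) $W\setminus W_0$ hangs from $Z_0=Z\cap W_0$;*
- *(b) $W_0$ can be partitioned into forced paths $P_0=(r),P_1,\dots,P_q$ such that the first vertex of each $P_i$, $i\geq1$, has an inneighbor on an earlier path.*

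*Proof.* Let $Z_1$ be a witness for $W$, and let $D=N^+(Z_1)$.

*Step 1: levels and strands.* The *level* of $v\in W$ is the minimum number of vertices of $D$ on a path from $r$ to $v$ in $G[W]$. An arc of $G[W]$ raises the level by at most one, and only $r$ has level 0. Let $\Gamma$ be a spanning arborescence of $G[W]$ whose paths from $r$ attain these minima.

Since $Z_1$ is a witness, deleting from $\Gamma$ the arcs entering $D$ leaves disjoint paths, which we call *strands*. The level is constant on each strand. Every strand other than $(r)$ begins in $D$ and has no further vertex in $D$.

Let $Q$ be the union of the $\Gamma$-paths from $r$ to the vertices of $Z_1$. A strand is *main* if it meets $Q$. A $\Gamma$-path from $r$ meets at most one strand of each level, so each level has at most $s_1$ main strands. A main strand meets $Q$ in an initial segment. The rest of it, if nonempty, is called a *remainder*.

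Let $x$ be the first vertex of a remainder of level $\lambda$, and let $g\in Q$ be its parent. As $x\notin D$, we have $g\notin Z_1$. Thus $g$ has a child $y$ on $Q$. The only outneighbor of $g$ in $W\setminus D$ is $x$, so $y$ lies in $D$ and has level $\lambda+1$. We fix one such fork $(g,x,y)$ for every remainder and call $\lambda$ its level.

Let $t\ge1$ be the least integer for which there is $Z_2\subseteq W$ with $|Z_2|\le s_2$ such that $N^+(Z_2)$ contains the first vertices of all remainders of level greater than $t$. Fix such a set $Z_2$. Let $W_0$ be the union of the main strands of level less than $t$. This set contains $r$ and is closed under taking $\Gamma$-ancestors.

*Step 2: the part outside $W_0$.* We modify $\Gamma$ in two ways.

- The first vertex of every strand that is not main receives a new parent in $Z_1$.
- The first vertex of every remainder that has level greater than $t$ and is disjoint from $Z_2$ receives a new parent in $Z_2$.

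The result $\Gamma^*$ is again an arborescence. Indeed, $Q$ and the unmoved remainders are still reachable from $r$. So are the strands that are not main, because $Z_1\subseteq Q$. These parts contain $Z_2$, so the moved remainders are reachable too.

A vertex outside $Z_1\cup Z_2$ can have as $\Gamma^*$-children only its children on $Q$ and its successor on its strand. Let $Z_3$ be the set of vertices of $W\setminus(Z_1\cup Z_2)$ of the following two kinds.

- The vertex lies in $W_0$ and has a $\Gamma^*$-child outside $W_0$. This child begins a main strand of level $t$, so there are at most $s_1$ such vertices.
- The vertex lies outside $W_0$ and has at least two $\Gamma^*$-children. Then it has two children on $Q$, or it is the parent of an unmoved remainder of level at least $t$. The former holds for at most $s_1$ vertices, as $Q$ has at most $s_1$ leaves. The latter holds for at most $s_1+s_2$ vertices.

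Thus $|Z_1\cup Z_2\cup Z_3|\le4s_1+2s_2$. The arcs of $\Gamma^*$ with head in $W\setminus W_0$ show that (a) holds for every $Z$ with $Z_1\cup Z_2\cup Z_3\subseteq Z\subseteq W$.

If $t=1$, then $W_0=\{r\}$, and we finish by taking $Z=Z_1\cup Z_2\cup Z_3$ and $L=V$. Assume from now on that $t>1$.

*Step 3: a good sample for $W_0$.* Apply Lemma 2 with $\delta=\varepsilon/s_1$ to $W$ and the singletons formed by the first vertices of the remainders of level at least $t$. The minimality of $t$ rules out case (a). Case (b) gives a sample $\Sigma=(g_i,x_i,y_i)_{i\in[p]}$, with $p\le s_2$, made of the forks fixed for these remainders. Every vertex of $W$ has an arc to $x_i$ for at most $\varepsilon p/s_1$ indices $i$.

Vertices of $W_0$ have level at most $t-1$, whereas every $y_i$ has level at least $t+1$. So no vertex of $W_0$ has an arc to any $y_i$, and therefore $W_0\subseteq L(\Sigma)$.

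We claim that $\Sigma$ is good. Suppose that a join family $(u_j,v_j,z_j)_{j\in[m]}$ violates this. Draw $h$ forks from $\Sigma$ independently and uniformly, and consider three events.

1. Some $u_j$ or $v_j$ hits the pair $\{x,y\}$ of a drawn fork. This has probability at most $2mh\varepsilon$.
2. The vertex $g$ of one draw has an arc to the vertex $x$ of another. This has probability at most $h^2\varepsilon$.
3. Two draws have the same level. Each fork occurs in $\Sigma$ at most $\varepsilon p/s_1$ times, because its $g$ has an arc to its $x$. Each level has at most $s_1$ remainders. So this event has probability at most $h^2\varepsilon$.

The total is at most $4h^2\varepsilon<1$. Take an outcome in which none of the events occurs, and rename the drawn forks $(g_j,x_j,y_j)_{j\in[h]}$ in order of increasing level. The $2h$ vertices $x_j,y_j$ are distinct, since the levels differ, $x_j\notin D$, and $y_j\in D$.

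For $j<l$, there is no arc from $g_j$ to $y_l$, since such an arc would raise the level by at least two. Color the pair $j<l$ according to whether $g_l$ has an arc to $y_j$. As $h=4^m$, Ramsey's theorem gives $m$ indices all of whose pairs have the same color. On these indices, the rows $g_j$ and the columns $y_j$ form $I_m$ or $H_m$. No $g_j$ has an arc to any $z_l$. Together with the columns $x_j$ and the join family, we obtain $A_m$ or $B_m$. This contradiction proves the claim.

*Step 4: forced paths.* Apply Lemma 3 to $\Sigma$ and $W_0$, and put

$$Z=Z_1\cup Z_2\cup Z_3\cup Y'\cup F(\Sigma).$$

Then $Z\subseteq W$ and $|Z|\le5s_1+3s_2\le\sigma$. Let $M$ consist of the arcs of $\Gamma$ whose heads are non-open vertices of $W_0$. Their tails lie in $W_0$. The tails are distinct, because the heads lie in $W\setminus D$. Lemma 3 now gives a filter $L$ under which the components of the digraph $(W_0,M)$ are forced paths. Ordering them by the depth of their first vertices in $\Gamma$ gives (b). ∎

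**Theorem 3.** *For fixed $m$, DVWST is polynomial-time solvable on digraphs avoiding both $A_m$ and $B_m$. The degree of the polynomial is $2^{O(m)}$.*

*Proof.* We run the algorithm of Lemma 5. We also perform the following trial for every filter $L$ and all sets $r\in Z_0\subseteq Z$ with $|Z|\le\sigma$. We return the lightest solution found.

Compute $\pi$ by Lemma 6 and put $\bar w=w-\pi$. Call a forced path *admissible* if it is disjoint from $Z\setminus Z_0$. For an admissible path $P$, the set $P\setminus Z$ hangs from $Z$, because $P$ begins at an open vertex. Moreover, $\pi$ vanishes on $P\cap Z$. By Lemma 6(b),

$$\bar w(P)\ge0\quad\text{for every admissible path }P.\tag{1}$$

We build an auxiliary instance of DVWST as follows.

- Each admissible path $P$ is a vertex of weight $\bar w(P)$, and the path $(r)$ is the root.
- There is an arc from $P$ to $P'$ if some vertex of $P$ has an arc to the first vertex of $P'$.
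- For each $z\in Z_0$, there is a terminal of weight 0 with arcs from all admissible paths containing $z$.

The weights are nonnegative by (1), and there are at most $\sigma$ terminals. So (F1) solves this instance in polynomial time. If it is infeasible, we discard the trial. Otherwise, let $\mathcal P$ be the set of paths in an optimal solution, and let $Y$ be their union. Then $Y$ is rooted in $G$ and contains $Z_0$.

Add the paths of $\mathcal P$ one at a time. Each new path meets the union of the previous ones in an initial segment, which is empty or admissible. By (1), this gives $\bar w(Y)\le\sum_{P\in\mathcal P}\bar w(P)$. The trial ends by using Lemma 6(a) to extend $Y$ to a solution of weight at most

$$
w(Y)+\pi(V\setminus Y)=\bar w(Y)+\pi(V)\le\sum_{P\in\mathcal P}\bar w(P)+\pi(V).\tag{2}
$$

Now let $W$ be an optimal solution. If $W$ is rigid, Lemma 5 finds a solution of the same weight. Otherwise, $W$ is thin by Lemma 4, and we consider the trial with the $Z_0,Z,L$ of Lemma 7. The paths in Lemma 7(b) are admissible. Together with the auxiliary terminals, they form an auxiliary solution of weight $\bar w(W_0)$. Since $\pi$ vanishes outside $S\cup Z\subseteq W$, the right-hand side of (2) is at most

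$$
\bar w(W_0)+\pi(W)=w(W_0)+\pi(W\setminus W_0)\le w(W).
$$

The last inequality follows from Lemmas 7(a) and 6(b). Hence this trial finds an optimal solution. There are $n^{O(\sigma+m)}$ trials here and in Lemma 5, which gives the running time. ∎

### 4.3. The Hard Domains

In both reductions below, exactly one individual qualifies herself. This lets us treat the two rules together.

**Observation 1.** *Suppose that $r\in T$ is the only individual who qualifies herself in $\varphi$. Obtain $\varphi'$ by letting everyone qualify $r$. Then $f^{\mathrm{CSR}}(\varphi',T\cup U)=f^{\mathrm{LSR}}(\varphi,T\cup U)$ for all $U\subseteq N\setminus T$, as both are the set reachable from $r$. If $\varphi$ is contained in $A_m$ (resp. $B_m$), then $\varphi'$ is contained in $A^f_m$ (resp. $B^f_m$) for $f=f^{\mathrm{CSR}}$.*

**Theorem 4.** *If a configuration domain $\mathcal D$ includes every $A^f_m$, then GCAI for $f$ on $\mathcal D$ is NP-hard and is W[2]-hard with respect to $k$. It has no polynomial-time constant-factor approximation unless P = NP.*

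*Proof.* The reduction in [4, Theorem 6] from Red-Blue Dominating Set, that is, from Set Cover, preserves the optimum. So all three conclusions hold for unrestricted GCAI for $f^{\mathrm{LSR}}$ [24, 31]. By Observation 1, it suffices to transform any such instance, without changing its optimum, into one whose profile is contained in some $A_m$ and has a single self-qualifying individual, who belongs to $T$.

Take the digraph of Lemma 1 and delete its loops. While some vertex $v$ has more than two outneighbors, replace two arcs $(v,a),(v,b)$ by $(v,v'),(v',a),(v',b)$, where $v'$ is new. Reduce all indegrees to at most two in the same way. Add a vertex $r_0$ with an arc to the root, subdivide every arc once, and add a loop at $r_0$. All new vertices have weight 0.

Read the resulting digraph as a profile, and let $T$ be the set of vertices of weight 0. Only $r_0$ qualifies herself, and the feasible sets $U$ are unchanged. Because of the subdivision, the matrix can be permuted into block-diagonal form with blocks $(1)$, $(1\ \ 1)$, and $(1\ \ 1)^{\mathsf T}$, together with zero rows and columns. It is therefore contained in $A_m$ for large enough $m$. ∎

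**Theorem 5.** *If a configuration domain $\mathcal D$ includes every $B^f_m$, then GCAI for $f$ on $\mathcal D$ is NP-hard and APX-hard.*

*Proof.* By Observation 1, it suffices to give the construction for $f^{\mathrm{LSR}}$. We reduce from Vertex Cover on cubic graphs, which is NP-hard and APX-hard [32]. Let the graph have vertex set $[n]$ and vertex cover number $\tau$.

For each vertex $i$, take the segment $[6i-6,6i]$. Create its two halves, called *long* intervals, and its three thirds, called *short* intervals. Label the short intervals by the three edges at $i$, one edge each. We write an interval as $J=[\alpha(J),\beta(J)]$.

The individuals are $r$ and $z^*$, one individual $z_e$ for each edge $e$, two individuals $a_J,g_J$ for each interval $J$, and one individual $x_J$ for each short interval $J$. The qualifications are exactly the following.

- $r$ qualifies herself and every $a_J$ with $\alpha(J)=0$.
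- $a_J$ qualifies $g_J$.
- $g_J$ qualifies every $a_{J'}$ with $\alpha(J')\le\beta(J)$. She also qualifies $z^*$ if $\beta(J)=6n$, and $x_J$ if $J$ is short.
- $x_J$ qualifies $z_e$, where $e$ is the label of $J$.

The set $N\setminus T$ consists of all $a_J$, and $S$ consists of $z^*$ and all $z_e$.

We first check that the profile is contained in some $B_m$. Give the rows $r$ and $g_J$ the values $0$ and $\beta(J)$. Give the columns $a_J$ and $z^*$ the values $\alpha(J)$ and $6n$. An entry in these rows and columns is 1 exactly when the column value is at most the row value. Sorting the rows and columns together by value, with columns first in ties, embeds this submatrix in $H_m$ for large $m$. The columns $r$ and $x_J$ each have a single 1, and these lie in distinct rows among those just considered. The remaining rows and columns form a separate diagonal block with at most one 1 per row and at most two per column. Hence the whole matrix is contained in $B_m$.

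Identify $U$ with a set of intervals. We claim that $U$ is feasible if and only if it covers $[0,6n]$ and contains a short interval with each label.

$(\Rightarrow)$ A path from $r$ to $z^*$ runs through intervals $J_1,\dots,J_q\in U$ with $\alpha(J_1)=0$, $\alpha(J_{i+1})\le\beta(J_i)$, and $\beta(J_q)=6n$. These intervals cover $[0,6n]$. A path from $r$ to $z_e$ uses $a_J$ for a short interval $J$ labeled $e$.

$(\Leftarrow)$ Going through the cover from left to right, we reach some $g_J$ with $\beta(J)=6n$. She qualifies $z^*$ and all added individuals. Every $z_e$ is then reached too.

A vertex cover of size $c$ gives a feasible set of size $2n+c$: take the three short intervals of each cover vertex and the two long intervals of each other vertex. Conversely, a feasible set uses at least two intervals of each segment, and at least three if one of them is short. So a feasible set of size $2n+c$ gives a vertex cover of size at most $c$.

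The optimum is thus $2n+\tau$. In a cubic graph $\tau\ge n/2$, so the optimum is at most $5\tau$. The construction is therefore an L-reduction. ∎

*Proof of Theorem 1.* In case 1, the domain misses $A^f_m$ and $B^f_m$ for a common $m$, so Lemma 1 and Theorem 3 apply. Case 2 follows from Lemma 1 and Theorems 2 and 5. Case 3 is Theorem 4. ∎

## 5. Concluding Remarks

We have determined, for both procedural rules and every configuration domain, whether GCAI is polynomial-time solvable, fixed-parameter tractable in $k$, or approximable within a constant, assuming P ≠ NP and FPT ≠ W[2]. Classifying a new domain now amounts to testing it against two sequences of matrices. Table 1 gives examples. Its first two rows recover the classification in [4].

**Table 1.** Types of some domains. Intervals and initial segments refer to a common order and may be empty.

| Domain | $f^{\mathrm{CSR}}$ | $f^{\mathrm{LSR}}$ | An avoided matrix |
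|---|:-:|:-:|:-:|
| Everyone qualifies an interval | 1 | 3 | $(I_3\ \ \mathbf 1)$ |
| Everyone disqualifies an interval | 1 | 1 | $I_3$ |
| Everyone qualifies a circular interval | 1 | 3 | $(I_3\ \ \mathbf 1)$ |
| Everyone is qualified by an interval | 3 | 3 | not needed |
| Everyone qualifies at most two individuals | 1 | 3 | $(1\ \ 1\ \ 1)$ |
| Everyone qualifies an initial segment and at most one other individual | 2 | 2 | $(I_2\ \ I_2)$ |
| Everyone is qualified by an initial segment and at most one other individual | 1 | 1 | $(I_2\ \ I_2)^{\mathsf T}$ |

Here $\mathbf 1$ is an all-ones column. The last column of the table certifies the algorithmic entries. The hardness entries follow by inspecting $A^f_m$ and $B^f_m$. For instance, the sixth domain avoids $(I_2\ \ I_2)$ because two initial segments are nested. It includes $B^f_m$, as is seen by listing first the all-ones column, if present, and then the columns of $H_m$.

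A matrix with $d$ rows and columns in total uses at most $d$ indices in any occurrence in $A^f_m$ or $B^f_m$. So it occurs in some member of a sequence exactly when it occurs in the $d$-th member.

**Corollary 1.** *Given a finite family of forbidden matrices, the type of the domain it defines is computable for each rule.*

The exponent in Theorem 3 is large, and we have not tried to optimize it. Some dependence on $m$ is unavoidable unless FPT = W[1].

**Corollary 2.** *For both rules, GCAI on profiles avoiding $I_m$, and hence both $A^f_m$ and $B^f_m$, is W[1]-hard with respect to $m+k$.*

*Proof.* We reduce from Multicolored Independent Set [24] with classes $V_1,\dots,V_k$, where all edges join different classes. The vertices form $N\setminus T$. There is one distinguished individual for each class and each edge. A further individual $r\in T$ qualifies herself and all vertices. A vertex $v\in V_i$ qualifies its class and every edge with an end in $V_i\setminus\{v\}$. Under $f^{\mathrm{LSR}}$, the feasible sets of size at most $k$ are exactly the multicolored independent sets.

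An occurrence of $I_{2k+2}$ would use three rows from one class. But within a class, each column is either zero or has at most one 0. So the profile avoids $I_{2k+2}$. Observation 1 transfers the result to $f^{\mathrm{CSR}}$, since $I_{2k+2}$ has no all-ones column. ∎

Two questions remain open. One is the best approximation ratio achievable on all domains of type 2. The other is the classification of restrictions that link an individual's row to her column, which Theorem 1 does not cover.

## Appendix

**Proof of Lemma 2.** Suppose that the outneighborhoods of $G$ shatter a set of $3m+1$ vertices. Use $3m$ of them as columns. Every $(0,1)$-vector then appears in these columns in at least two distinct rows, which differ on the extra vertex. Each row of $A_m$ occurs at most twice in $A_m$, so $G$ contains $A_m$, a contradiction. The same argument applies to inneighborhoods. Thus both systems have VC-dimension at most $3m$.

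Now consider the two set systems given by the relation "$v$ hits $X$". By (F4), the sets $N^-(X)$ with $X\in\mathcal X$ have at most $(10e)^{6m}<2^{30m}$ traces on any $30m$ vertices. Any $30m$ members of $\mathcal X$ involve at most $60m$ vertices, so the sets $\{X\in\mathcal X:v\text{ hits }X\}$ have at most $(20e)^{3m}<2^{30m}$ traces on them. Both systems therefore have VC-dimension below $30m$. Let $s(\delta)$ be the bound of (F4) for dimension $30m$ and error $\delta/2$.

If $\mathcal X$ is empty, (a) holds. Otherwise, the minimax theorem leaves two cases.

- There is a distribution on $Y$ under which every member of $\mathcal X$ is hit with probability greater than $\delta/2$. The sequence given by (F4) then hits every member, so (a) holds.
- There is a distribution on $\mathcal X$ under which every vertex of $Y$ hits a random member with probability at most $\delta/2$. The sequence given by (F4) then satisfies (b). ∎

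**Proof of Lemma 6.** Let $K=S\cup Z$. Form a digraph on $K$ with an arc $(u,v)$ whenever $u\ne v$ and $G$ has a path from $u$ to $v$. Its length is the minimum weight of such a path, not counting $u$. For $r\in X\subseteq K$, let $b(X)$ be the minimum length of a spanning branching of this digraph with root set $X$. The function $b$ is finite, nonincreasing, and computable by (F2), and $b(K)=0$.

We first show that

$$b(X_1)+b(X_2)\le b(X_1\cup X_2)+b(X_1\cap X_2).\tag{3}$$

Take the multigraph formed by optimal branchings for $X_1\cup X_2$ and $X_1\cap X_2$. A nonempty set disjoint from $X_1$ or $X_2$ is entered by the second branching. A nonempty set disjoint from both is entered by both branchings. By (F3), the multigraph contains arc-disjoint branchings with root sets $X_1$ and $X_2$, which proves (3).

List $K\setminus Z_0$ as $v_1,\dots,v_q$, with the vertices of $Z\setminus Z_0$ first. Let $K_i=Z_0\cup\{v_1,\dots,v_i\}$. Define $\pi(v_i)=b(K_{i-1})-b(K_i)\ge0$, and let $\pi$ vanish elsewhere. Then $\pi(V)=b(Z_0)$.

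Let $0\le j\le q$ and $X\subseteq K\setminus K_j$. For $v_i\in X$, applying (3) to $K_{i-1}$ and $K_j\cup(X\cap K_i)$ gives

$$\pi(v_i)\le b\bigl(K_j\cup(X\cap K_{i-1})\bigr)-b\bigl(K_j\cup(X\cap K_i)\bigr).$$

Summing over $X$, we obtain

$$\pi(X)\le b(K_j)-b(K_j\cup X).\tag{4}$$

For (a), inequality (4) with $j=0$ gives $b(Y\cap K)\le b(Z_0)-\pi(Y)=\pi(V\setminus Y)$. Add to $Y$ the paths corresponding to the arcs of an optimal branching with root set $Y\cap K$. The result is a solution of the required weight.

For (b), note that both $Z_0$ and $Z$ have the form $K_j$. Let $X$ hang from such a set $K_j$. In the corresponding branching, take for each $v\in X\cap K$ the path to $v$ from its nearest proper ancestor in $K$. Without their first vertices, these paths lie in $X$. They are then also pairwise disjoint, because vertices outside $K$ have at most one child. So the corresponding arcs on $K$ have total length at most $w(X)$.

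Adding these arcs to an optimal branching with root set $K_j\cup(X\cap K)$ gives a branching with root set $K_j$. Hence $b(K_j)\le w(X)+b(K_j\cup(X\cap K))$. By (4), $\pi(X)=\pi(X\cap K)\le w(X)$. ∎

## References

[1] A. Kasher, A. Rubinstein. On the question "Who is a J?": A social choice approach. *Logique et Analyse* 160, 1997.

[2] D. Dimitrov, S. C. Sung, Y. Xu. Procedural group identification. *Mathematical Social Sciences* 54, 2007.

[3] Y. Yang, D. Dimitrov. How hard is it to control a group? *Autonomous Agents and Multi-Agent Systems* 32, 2018.

[4] Y. Yang, D. Dimitrov. Group control for procedural rules: Parameterized complexity and consecutive domains. arXiv:2203.16872.

[5] G. Erdélyi, C. Reger, Y. Yang. The complexity of bribery and control in group identification. *Autonomous Agents and Multi-Agent Systems* 34, 2020.

[6] N. Boehmer, R. Bredereck, D. Knop, J. Luo. Fine-grained view on bribery for group identification. *IJCAI*, 2020.

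[7] E. Junker. Manipulative attacks and group identification. arXiv:2203.16151.

[8] Y. Yang, D. Dimitrov. Group control for consent rules with consecutive qualifications. *Mathematical Social Sciences* 121, 2023.

[9] E. Elkind, M. Lackner. Structure in dichotomous preferences. *IJCAI*, 2015.

[10] Z. Terzopoulou, A. Karpov, S. Obraztsova. Restricted domains of dichotomous preferences with possibly incomplete information. *AAAI*, 2021.

[11] A. Tucker. A structure theorem for the consecutive 1's property. *Journal of Combinatorial Theory, Series B* 12, 1972.

[12] E. Hemaspaandra, L. A. Hemaspaandra, H. Schnoor. A control dichotomy for pure scoring rules. arXiv:1404.4560.

[13] H. Bodlaender, N. Brettell, M. Johnson, G. Paesani, D. Paulusma, E. J. van Leeuwen. Steiner trees for hereditary graph classes: A treewidth perspective. arXiv:2004.07492.

[14] A. E. Feldmann, D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. arXiv:1707.06808.

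[15] M. Jones, D. Lokshtanov, M. S. Ramanujan, S. Saurabh, O. Suchý. Parameterized complexity of directed Steiner tree on sparse graphs. arXiv:1210.0260.

[16] K. Bringmann, L. Kozma, S. Moran, N. S. Narayanaswamy. Hitting Set for hypergraphs of low VC-dimension. arXiv:1512.00481.

[17] S. Guillemot. Parameterized covering in semi-ladder-free hypergraphs. arXiv:2311.00466.

[18] N. Alon, D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics* 96, 1992.

[19] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry* 31, 2004.

[20] E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19, 1989.

[21] C. G. Bird. On cost allocation for a spanning tree: A game theoretic approach. *Networks* 6, 1976.

[22] K. Takazawa. M-convexity of the minimum-cost packings of arborescences. arXiv:1805.08381.

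[23] E. M. Arkin, A. Banik, P. Carmi, G. Citovsky, M. J. Katz, J. S. B. Mitchell, M. Simakov. Selecting and covering colored points. *Discrete Applied Mathematics* 250, 2018.

[24] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[25] S. E. Dreyfus, R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

[26] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: Fast subset convolution. *STOC*, 2007.

[27] J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards* 71B, 1967.

[28] J. Edmonds. Edge-disjoint branchings. In R. Rustin (ed.), *Combinatorial Algorithms*, 1973.

[29] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1972.

[30] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

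[31] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[32] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
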